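# Repairing Misspecified GMM When the Scales of the Moments Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overidentifying restrictions can be used to remove the bias of GMM when specification errors are exchangeable, but exchangeability requires every moment to be expressed in the right units. I study what can be done when those units are unknown. The setting is the Gaussian linear approximation to GMM with $m$ moments and bounded errors. The unknown scale factors are positive, have bounded ratio, and are each shared by a block of $L$ moments, with $L=1$ or $L\ge4$. I derive moment conditions that hold at every scaling. Under rank and dispersion conditions, they yield a uniformly consistent estimator of the true parameter and valid confidence sets. For $L=1$, these conditions require errors of both signs and full rank at every candidate scaling. The cost of not knowing the units is governed by $\lambda=\tau^2(\log m)/L$, where $\tau$ is the size of the sampling noise relative to the errors. For $\lambda$ below a constant, the minimax rate is $m^{-1/2}$, as with known units. For $\lambda$ above a larger constant, that rate is unattainable when the Jacobian is constant within blocks and has full rank at every scaling. Under local misspecification, of order $m/\log m$ scales can therefore be left free at no cost in rate. With one free scale per moment, the minimax error is $m^{-\Theta(1/\log\log m)}$.

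**Keywords:** misspecification, exchangeability, incidental parameters, minimax rates.

**JEL codes:** C13, C14, C26.

---

Models estimated by the generalized method of moments (GMM) often miss their moments by more than sampling error can explain. If the specification errors resemble one another, the misfit is informative about the bias of the estimator. Kline (2026) develops this idea for exchangeable errors. He estimates their mean and variance from the overidentifying restrictions, subtracts the implied bias, and adjusts the standard errors for what remains.

The repair rests on a choice that efficient GMM does not require. Multiplying one moment by a positive constant leaves the model unchanged but generally destroys exchangeability. The direct effects of a set of instruments might be comparable in levels, relative to their standard errors, or on some other scale. Kline treats this choice as a commitment that the researcher must supply, and he names it as a reason the method is not automatic. A wrong choice can leave a bias of the same order as the one the repair was meant to remove.

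This paper asks whether the commitment is necessary. I write the errors as $b=D\gamma$, where $\gamma$ is bounded and exchangeable and $D$ is an unknown positive diagonal matrix whose entries have bounded ratio. The scales are constant on known blocks of $L$ moments and may be related to the Jacobian in any way consistent with a rank condition. When $L=1$ there are as many unknown scales as moments. I work in the Gaussian linear approximation to GMM and allow correlated noise.

The starting point is an invariance. Swapping the exchangeable errors of two blocks leaves the product of their variances unchanged and swaps their studentized means, whatever the scales. This yields moment conditions that are free of $D$. They remain informative with one moment per block, provided the errors take both signs.

These conditions are not smooth, so sampling noise cannot be removed from them exactly. It can be removed up to an exponentially small bias. The main theorem shows that the resulting tradeoff is intrinsic to the problem. Let $\tau$ denote the noise level relative to the errors. Under the rank and dispersion conditions of Section 2, the known-scale rate $m^{-1/2}$ is attained when $\tau^2\log m\le\lambda_0L$. It is unattainable when $\tau^2\log m\ge\lambda_1L$, in designs with no within-block variation in the Jacobian and full rank at every scaling. For $L=1$, I determine the exponent of the minimax rate up to a constant factor.

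Two consequences concern local misspecification, where $\tau$ is of order one. If the scale is an unknown monotone function of an observed feature, such as cell size, the researcher can leave it unspecified at no cost in rate. If each moment has its own scale, consistent repair is still possible but no polynomial rate is, even when every scale is known to within one percent.

The closest work fixes the geometry of the errors in advance. Kline (2026) takes $D$ as known. Andrews, Barnhard and Carlson (2024) use priors that are rotation invariant in a chosen metric, and Chernozhukov, Hansen, Kong and Wang (2025) specify a prior on the errors. Armstrong and Kolesár (2021) confine the errors to a chosen set. With invalid instruments, Kolesár et al. (2015) assume orthogonality between direct effects and first stages, while Bowden, Davey Smith and Burgess (2015) fit a common intercept. Kang (2026) studies efficiency for a pseudo-true value, which is a different target.

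A second group of papers models scale as a smooth function of observables. Klein and Vella (2010) use it to identify an endogenous regression, and Chen (2026) uses it to restore exchangeability in empirical Bayes problems. The scales here are incidental parameters in the sense of Neyman and Scott (1948). Eliminating them by comparing pairs follows the tradition of Chamberlain (1980), Manski (1987) and Bonhomme (2012). Dhaene and Weidner (2023) study moment conditions that eliminate such parameters approximately.

I also borrow two statistical devices. Removing Gaussian noise by adding imaginary noise is due to Stefanski (1989). Pairing polynomial approximation with moment-matching lower bounds follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

Sections 1–3 give the setting, the assumptions and two examples. Section 4 derives the moment conditions and Section 5 builds the estimator. Section 6 states the main theorem, and Section 7 concludes. Proofs are in the appendix.

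## 1 Preliminaries

Let $\hat g(\theta)$ be $m$ sample moments for a parameter $\theta\in\mathbb R^p$. Suppose the population moments at the true value equal $s_nb$, with $|b_j|\le1$. Measure both the moments and the parameter in units of $s_n$. Linearizing and treating the sampling error as normal gives
$$
r(\theta)=G(\theta-\theta_0)+b+\varepsilon,\qquad \varepsilon\sim N(0,V). \tag{1}
$$
I take (1) as the model, with $r(\cdot)$ observed and $(G,V)$ known. Corollary 2 allows for approximation and estimation errors.

Let $\tau^2$ be the largest eigenvalue of $V$. Under local misspecification, $s_n$ is comparable to a standard error and $\tau$ is of order one. Under global misspecification of a linear model, $s_n$ is fixed and $\tau\to0$.

Write $G_j\in\mathbb R^p$ for the $j$th row of $G$, and let $Q:=I_m-1_m1_m'/m$. When $b=D\gamma$ with $D$ known, the differenced moments $QD^{-1}r(\theta_0)$ have mean zero. Under the assumptions below, least squares on these moments has error of order $m^{-1/2}$. This is Kline's bias correction with identity weights, and its rate is the benchmark.

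## 2 Exchangeability in unknown units

The moments are divided into $B$ known blocks of size $L=m/B$, where $L=1$ or $L\ge4$. Blocks of size two or three can be treated as singletons. Fix known constants $K\ge1$, $\kappa>0$, $\Gamma>1$ and $\eta\in(0,1/4]$. Call a diagonal matrix $D$ *admissible* if its entries equal some $d_k\in[1/\Gamma,1]$ throughout each block $k$.

**Assumption 1** (Errors).

i) $b=D\gamma$ for an unknown, nonrandom, admissible $D$.

ii) $\gamma$ is exchangeable and independent of $\varepsilon$, and $|\gamma_j|\le1$.

iii) The following holds almost surely. If $L\ge4$, then $(m-1)^{-1}\|Q\gamma\|^2\ge\eta^2$. If $L=1$, then at least $\eta m$ entries of $\gamma$ are at least $\eta$, and at least $\eta m$ are at most $-\eta$.

**Assumption 2** (Design).

i) $\theta_0\in\Theta:=[-K,K]^p$ and $\|G_j\|\le K$.

ii) The eigenvalues of $V$ lie in $[\tau^2/K,\tau^2]$, and $\tau^2\le K$.

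iii) $\|QD^{-1}Gu\|^2\ge\kappa m$ for every unit vector $u$. If $L\ge4$, this is required at the true $D$ only. If $L=1$, it is required at every admissible $D$.

For $L\ge4$, Assumption 2.iii is the rank condition that a researcher who knew $D$ would need. Neither assumption requires $\gamma$ to have mean zero, a symmetric law, a density or independent entries. I write $E_*$ for expectation conditional on the order statistics of $\gamma$, and $\mu$ for its realized mean.

**Remark 1** (Linear corrections fail). Let $L=1$ and consider an estimator $\Lambda r(0)$ with a fixed matrix $\Lambda$ obeying $\Lambda G=-I_p$. With fixed weights and a fixed variance hyperparameter, GMM and both of Kline's corrections take this form. The conditional bias is $\mu\Lambda D1_m$. Each row of $\Lambda$ has $\ell_1$ norm at least $1/K$. Hence some admissible $D$ produces a bias of at least $|\mu|(1-1/\Gamma)/(2K)$, however large $m$ is.

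**Remark 2** (What cannot be dropped). Some dispersion is needed. If $\gamma=1_m$ and the rows of $G$ are constant within blocks, a small shift $G\delta$ can be absorbed into the scales.

The diagonal form of $D$ is also important. Suppose $\mu$ is a nonzero constant, and let $A=I_m+G\delta1_m'/(m\mu)$. Then $A\gamma=\gamma+G\delta$, although $\|A-I_m\|_2\le K\|\delta\|/|\mu|$. Consistent estimation is therefore impossible if the scaling may be any matrix near the identity. The researcher must still choose the basis in which the moments are written.

## 3 Examples

**Example 1** (Cell instruments). With mutually exclusive cell dummies as instruments, moment $j$ is the reduced form in cell $j$ minus $\theta$ times its first stage. The error $b_j$ is a direct effect. Let $q_j$ be the cell share. Exchangeability of the direct effects corresponds to constant $d_j$. Exchangeability relative to homoscedastic standard errors gives $d_j\propto q_j^{-1/2}$. Exchangeability of the errors in the raw IV moments gives $d_j\propto q_j^{-1}$. When cell sizes have bounded ratio, Corollary 1 covers all three at once, along with every other monotone function of $q_j$ with values in $[1/\Gamma,1]$.

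**Example 2** (Incommensurable moments). A minimum distance exercise may match many statistics, no two of which have natural common units. Then $L=1$. Suppose $p=1$, a fixed share of the Jacobian entries exceeds a positive constant, and another fixed share is nonpositive. The second group could consist of placebo moments, which do not depend on $\theta$. No positive rescaling makes the two groups overlap, so Assumption 2.iii holds for every $\Gamma$.

## 4 Scale-free moment conditions

When $L\ge4$, cut each block into a first part of $\lfloor L/2\rfloor$ moments and a second part containing the rest. For $x\in\mathbb R^m$, let $a_k(x)$ and $v_k(x)$ be the mean and variance of $x$ on the first part of block $k$. Let $v_k^\dagger(x)$ be its variance on the second part. Variances are divided by the size of the part. When $L=1$, set $a_k(x)=x_k$ and $v_k(x)=x_k^2$.

Let $\bar G_k$ be the average row of $G$ in block $k$, and let $\bar G$ replace each row of $G$ by its block average. Set $M:=1+2K^2\sqrt p$. For $\delta\in\mathcal D:=[-2K,2K]^p$, both $b+G\delta$ and $b+\bar G\delta$ lie in $[-M,M]^m$.

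For a convex nondecreasing function $\psi$ on $[0,M^4]$ with $\psi(0)=0$, define
$$
h_{kl}:=\psi(v_kv_l)\left(\frac{a_k}{\sqrt{v_k}}-\frac{a_l}{\sqrt{v_l}}\right),\qquad
z_{kl}:=\psi(v_k^\dagger v_l^\dagger)\left(\frac{\bar G_k}{\sqrt{v_k^\dagger}}-\frac{\bar G_l}{\sqrt{v_l^\dagger}}\right). \tag{2}
$$
Each is set to zero when one of its denominators vanishes. Both are bounded on $[-M,M]^m$ because $\psi(t)/t$ is bounded. The function $h_{kl}$ is the new moment, and $z_{kl}$ is its instrument when $L\ge4$.

The next lemma relates them to the correctly scaled Jacobian difference $\Delta_{kl}:=\bar G_k/d_k-\bar G_l/d_l$.

**Lemma 1.** *Suppose Assumptions 1.i, 1.ii and 2.i hold. Let $k\ne l$ and $\delta\in\mathcal D$, and evaluate (2) at $b+\bar G\delta$.*

*(i) If $L\ge4$, then $E_*[z_{kl}h_{kl}]=\pi_{kl}\Delta_{kl}\Delta_{kl}'\delta$ for a scalar $\pi_{kl}\ge E_*[\psi(v_kv_l)\psi(v_k^\dagger v_l^\dagger)]$.*

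*(ii) If $L=1$, then $E_*h_{kl}=0$ when $\Delta_{kl}'\delta=0$. When $\Delta_{kl}'\delta\ge0$,*
$$
E_*h_{kl}\ge\frac{\Delta_{kl}'\delta}{4M\Gamma}\,E_*|h_{kl}|.
$$

Part (i) reproduces, up to nonnegative weights, the normal equations of the researcher who knows $D$. Part (ii) concerns the moment $\psi(x_k^2x_l^2)(\operatorname{sgn}x_k-\operatorname{sgn}x_l)$. At the truth, two errors of opposite sign are equally likely to occur in either order, given their product. Away from the truth, the imbalance has the sign of the infeasible differenced moment.

**Remark 3** (No smooth alternative). Suppose $f(b_k,b_l)$ has mean zero for all positive scales and all exchangeable pairs. Two-point laws give $f(ds,d't)=-f(dt,d's)$. Taking $s=t$ shows that $f$ vanishes when its arguments share a sign. Varying $d/d'$ then shows that, off the axes, $f(x,y)$ is a function of $xy$ times $\operatorname{sgn}x-\operatorname{sgn}y$. No nonzero function of this form is real analytic. Gaussian smoothing produces analytic functions, which is why the next section settles for approximate unbiasedness.

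## 5 Estimation

From now on, $c$ and $C$, with or without subscripts, are positive constants that depend only on $(p,K,\kappa,\Gamma,\eta)$. The number of moments $m$ and the polynomial degree $N$ are assumed to exceed constants of the same kind.

### 5.1 Removing the sampling noise

Let $\mathcal B_Nf$ be the Bernstein polynomial of degree $N$ of $f$ on $[-2M^4,2M^4]$. Put $t_0:=\eta^8/(128\Gamma^4)$ and $t_1:=t_0/(4M^2)$. With $\psi_0(t):=(t-t_0)_+^{p+2}$ and $\chi(t):=(t_1-t)_+^{p+2}$, define the polynomials
$$
\Psi(t):=\mathcal B_N\psi_0(t)-\mathcal B_N\psi_0(0),\qquad P(v):=\int_0^1\mathcal B_N\chi(s^2v)\,ds.
$$
Bernstein polynomials preserve convexity and monotonicity, so I can take $\psi=\Psi$ in (2). Let $H_{kl}$ and $Z_{kl}$ be the polynomials obtained from $h_{kl}$ and $z_{kl}$ by replacing each $v^{-1/2}$ with $P(v)$.

**Lemma 2.** *There is a number $\varrho_N\in[c,C]$ such that, on $[-M,M]^m$,*
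$$
|H_{kl}-\varrho_Nh_{kl}|\le Ce^{-cN},\qquad \|Z_{kl}-\varrho_Nz_{kl}\|\le Ce^{-cN}.
$$

Exponential accuracy is possible because $\psi$ is free to choose. The weight $\Psi$ is exponentially small wherever the inverse square root is hard to approximate.

For a polynomial $F$, define
$$
\widetilde F(r):=E\,F(r+\mathrm iV^{1/2}\varepsilon^*),\qquad \varepsilon^*\sim N(0,I_m).
$$
The law of $\varepsilon+\mathrm iV^{1/2}\varepsilon^*$ is invariant under multiplication by unit complex numbers. Every nonconstant monomial in it therefore has mean zero, so $E\widetilde F(x+\varepsilon)=F(x)$.

### 5.2 The estimator

When $L\ge4$, let $Q_w$ subtract block means, and define
$$
F:=\frac1{B^2}\sum_{k,l}Z_{kl}H_{kl},\qquad
S(\theta):=\|\widetilde F(r(\theta))\|+\|m^{-1}G'Q_wr(\theta)\|.
$$
The second term uses within-block differences, which are free of the unknown scales.

When $L=1$, the instrument $z_{kl}$ is unavailable. For a unit vector $u$, I use instead the smallest value of $(\Delta_{kl}'u)_+$ over admissible scalings:
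$$
W_{kl}(u):=\min_{d,d'\in[1/\Gamma,1]}\left(G_k'u/d-G_l'u/d'\right)_+ .
$$
Define
$$
F_u:=\frac1{m^2}\sum_{k,l}W_{kl}(u)H_{kl},\qquad F_u^+:=\frac1{m^2}\sum_{k,l}W_{kl}(u)^2H_{kl}^2,
$$
$$
S(\theta):=\max_{u\in\mathcal U}|\widetilde F_u(r(\theta))|+\max_{u\in\mathcal U}\big(\beta-\widetilde{F_u^+}(r(\theta))\big)_+ .
$$
Here $\mathcal U$ is a finite net of the unit sphere. Its mesh and $\beta$ are small constants, fixed in the proof of Lemma 4. The second term rules out parameter values at which nearly all residuals share a sign.

In both cases, $\hat\theta$ minimizes $S$ over $\Theta$. Let $\bar S$ be the criterion with each statistic in it replaced by its $E_*$ expectation, and put $\omega:=\tau^2/L$. The next two lemmas hold under Assumptions 1 and 2, for $\theta-\theta_0\in\mathcal D$.

**Lemma 3.** *Let $\mathcal V_N:=1$ if $\omega N\le c_1$, and $\mathcal V_N:=(2+\omega N)^{C_1N}$ otherwise. For suitable $c_1$ and $C_1\ge1$,*
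$$
E\sup_\theta|S(\theta)-\bar S(\theta)|\le C\,\mathcal V_N/\sqrt m .
$$

**Lemma 4.** *For a suitable $c_0$, $\bar S(\theta_0)\le Ce^{-c_0N}$ and $\bar S(\theta)\ge c\|\theta-\theta_0\|-Ce^{-c_0N}$.*

Together they bound the estimation error and justify a confidence set.

**Proposition 1.** *Let $\rho_N:=e^{-c_0N}+\mathcal V_N/\sqrt m$. Under Assumptions 1 and 2, $E\|\hat\theta-\theta_0\|\le C\rho_N$. For a suitable $C_0$ and every $\alpha\in(0,1)$, the set $\{\theta\in\Theta:S(\theta)\le C_0\rho_N/\alpha\}$ covers $\theta_0$ with probability at least $1-\alpha$. Its expected diameter is at most $C\rho_N/\alpha$.*

## 6 The cost of unknown scaling

Fix $G$, $V$ and the blocks. Define the minimax risk
$$
\mathcal R_m:=\inf_{\tilde\theta}\ \sup\ E\|\tilde\theta-\theta_0\|.
$$
The infimum is over all estimators. The supremum is over all $\theta_0$, $D$ and laws of $\gamma$ that satisfy Assumptions 1 and 2, a set I assume to be nonempty.

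**Theorem 1.** *Let $\lambda:=\tau^2(\log m)/L$. There are constants $0<\lambda_0<\lambda_1$ and $m_0$, depending only on $(p,K,\kappa,\Gamma,\eta)$, such that the following hold for $m\ge m_0$.*

*(i) If $\lambda\le\lambda_0$, then $cm^{-1/2}\le\mathcal R_m\le Cm^{-1/2}$. The lower bound holds even if $D$ is known.*

*(ii) For every $\lambda$, $\mathcal R_m\le Cm^{-c/\log(2+\lambda)}$. In particular, $\mathcal R_m\to0$.*

*(iii) Let $\lambda\ge\lambda_1$. If $L=1$, then*
$$
\mathcal R_m\ge c\,m^{-C/\log\lambda}.
$$
*If $L\ge4$, $G=\bar G$, and Assumption 2.iii holds at every admissible $D$, then*
$$
\mathcal R_m\ge c\,m^{-1/4-C/\log\lambda}.
$$
*Both bounds are at least $cm^{-1/3}$.*

*The upper bounds are attained by $\hat\theta$ with a suitable $N=O(\log m)$, and by the expected diameter of its confidence set at fixed $\alpha$. The lower bounds also apply to the worst-case expected diameter of any confidence set with coverage at least $3/4$.*

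With one scale per moment, the units do not affect the rate once the specification errors exceed the noise by a large multiple of $\sqrt{\log m}$. This covers global misspecification whenever $\tau^2\log m\to0$.

When $\tau$ is bounded away from zero and $L=1$, parts (ii) and (iii) give
$$
m^{-C/\log\log m}\le\mathcal R_m\le m^{-c/\log\log m}.
$$
The error falls faster than every power of $1/\log m$ and more slowly than every power of $1/m$. This holds for each $\Gamma>1$. Blocks of logarithmic size restore the rate $m^{-1/2}$.

Blocks that small can be formed from neighbors in an ordering, so no two scales need be exactly equal.

**Corollary 1.** *Let each moment have its own scale $d_j\in[1/\Gamma,1]$, with $\sum_j|d_{j+1}-d_j|\le\sqrt m/\log m$ in a known ordering. Suppose the other conditions that Assumptions 1 and 2 impose when $L\ge4$ hold. Then an estimator that does not use the scales has risk at most $Cm^{-1/2}$, for every $\tau^2\le K$.*

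Monotone scales have total variation at most one, so Example 1 is covered.

The upper bounds also survive small departures from (1).

**Corollary 2.** *Suppose Assumptions 1 and 2 hold and $N=O(\log m)$. Let $S$ be computed from $(\hat r,\hat G,\hat V)$, where $\hat V$ is positive semidefinite and, on some probability space,*
$$
\sup_\theta\|\hat r(\theta)-r(\theta)\|+\|\hat G-G\|_F+\|\hat V^{1/2}-V^{1/2}\|_F=o_p(1/\log m).
$$
*Then $\hat\theta-\theta_0=O_p(\rho_N)$. With its critical value doubled, the confidence set has asymptotic coverage at least $1-\alpha$.*

To interpret the condition, consider local misspecification. Operator-norm errors of order $\sqrt{m/n}$ in $\hat G$ and $\hat V$, as in Kline (2026), contribute $O_p(m/\sqrt n)$. For i.i.d. standardized moment contributions $X$, Bonis (2020, Theorem 1) bounds the Wasserstein-2 distance of their normalized sum from normality by $14m^{1/4}\|E[XX'\|X\|^2]\|_F^{1/2}/\sqrt n$. This is also $O(m/\sqrt n)$ when the Frobenius norm is $O(m^{3/2})$. If the linearization error is no larger, $m^2(\log m)^2/n\to0$ suffices.

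## 7 Conclusion

Under the conditions above, GMM can be repaired without knowing the units in which its errors are exchangeable. The rate is unaffected when the errors are large relative to the noise, or when about $\log m$ moments share each scale. In the remaining designs covered by Theorem 1, a commitment to particular units buys precision that the data cannot supply.

Several questions remain. I have not optimized constants, derived a limiting distribution or run simulations, and the confidence sets are conservative. For $L\ge4$ and large $\lambda$, the bounds locate the threshold but do not determine the exponent beyond it. The proofs also use bounded errors, and heavier tails may move the threshold.

## Appendix A: Proofs

### Notation

I write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Under $E_*$, the vector $\gamma$ is a uniformly random permutation of fixed values. The statistics $a_k$, $v_k$ and $v_k^\dagger$ are extended to complex arguments as polynomials, without conjugation.

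### Proof of Lemma 1

Put $s_k:=\bar G_k'\delta/d_k$, so that $b+\bar G\delta$ equals $d_k(\gamma_j+s_k)$ on block $k$.

**Part (i).** The weight $\psi(v_kv_l)=\psi(d_k^2d_l^2v_k(\gamma)v_l(\gamma))$ is unchanged when the first parts of $\gamma$ in blocks $k$ and $l$ are swapped. Also $a_k/\sqrt{v_k}=(a_k(\gamma)+s_k)/\sqrt{v_k(\gamma)}$. Averaging $h_{kl}$ over this swap cancels the terms in $a_k(\gamma)$ and $a_l(\gamma)$, and leaves
$$
(s_k-s_l)\,\psi(v_kv_l)\cdot\tfrac12\big(v_k(\gamma)^{-1/2}+v_l(\gamma)^{-1/2}\big).
$$
Averaging $z_{kl}$ over the swap of the second parts gives
$$
\Delta_{kl}\,\psi(v_k^\dagger v_l^\dagger)\cdot\tfrac12\big(v_k^\dagger(\gamma)^{-1/2}+v_l^\dagger(\gamma)^{-1/2}\big).
$$
Each swap preserves the law of $\gamma$ and affects only one factor. Hence $E_*[z_{kl}h_{kl}]$ is the expectation of the product of the two displays. The claim follows because $s_k-s_l=\Delta_{kl}'\delta$ and the variances of $\gamma$ are at most one.

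**Part (ii).** Here $h_{kl}=2\psi((x_k)_+^2(x_l)_-^2)-2\psi((x_k)_-^2(x_l)_+^2)$, and at most one term is nonzero. Define
$$
X:=d_kd_l(\gamma_k+s_k)_+(\gamma_l+s_l)_-,\qquad X':=d_kd_l(\gamma_k+s_l)_+(\gamma_l+s_k)_- .
$$
Swapping $\gamma_k$ and $\gamma_l$ in the second term gives
$$
E_*h_{kl}=2E_*[\psi(X^2)-\psi(X'^2)],\qquad E_*|h_{kl}|=2E_*[\psi(X^2)+\psi(X'^2)].
$$
If $s_k=s_l$, then $X=X'$. If $s_k\ge s_l$, put $t:=(s_k-s_l)/(2M\Gamma)\in[0,1]$. Since $\gamma_k+s_k\le2M\Gamma$, we have $(\gamma_k+s_l)_+\le(1-t)(\gamma_k+s_k)_+$. Also $(\gamma_l+s_k)_-\le(\gamma_l+s_l)_-$. Thus $X'\le(1-t)X$, and convexity gives $\psi(X'^2)\le(1-t)\psi(X^2)$. It follows that
$$
E_*h_{kl}\ge2tE_*\psi(X^2)\ge\tfrac t2E_*|h_{kl}|.\qquad\square
$$

### Proof of Lemma 2

The value $\mathcal B_Nf(t)$ is the expectation of $f$ at an average of $N$ bounded i.i.d. variables with mean $t$. By Hoeffding's inequality, it is at most $Ce^{-cN}$ in absolute value when $f$ vanishes within a fixed distance of $t$. By Jensen's inequality, $\mathcal B_Nf\ge f$ for convex $f$. In particular, for large $N$,
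$$
\Psi(t)\ge c\quad\text{for }t\in[2t_0,M^4]. \tag{3}
$$

Set $\varrho_N:=\int_0^{\sqrt{2t_1}}\mathcal B_N\chi(s^2)\,ds$. Since $\chi$ is convex and bounded, $\varrho_N\in[c,C]$. For $v\in[2t_1,M^2]$,
$$
P(v)=v^{-1/2}\int_0^{\sqrt v}\mathcal B_N\chi(s^2)\,ds=\varrho_Nv^{-1/2}+O(e^{-cN}).
$$
If $v_kv_l\ge t_0/2$, both variances are at least $2t_1$, and the claim for $H_{kl}$ follows.

For $0\le t\le t_0/2$, convexity gives $0\le\Psi(t)\le(2t/t_0)\Psi(t_0/2)\le Cte^{-cN}$. If $v_kv_l<t_0/2$, both $h_{kl}$ and $H_{kl}$ are therefore $O(e^{-cN})$. The argument for $Z_{kl}$ is the same. $\square$

### Proof of Lemma 3

The within-block moment is linear in $(\gamma,\varepsilon)$ and has conditional variance at most $C/m$. It remains to treat a scalar polynomial $f$ equal to a coordinate of $F$, to $F_u$, or to $F_u^+$. The argument does not use that the scales are constant within blocks.

**Growth at complex arguments.** Let $g\in\{\psi_0,\chi\}$ and $y:=(t+2M^4)/(4M^4)$. For $q\le p+1$, the formula for derivatives of Bernstein polynomials gives, at any complex $t$,
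$$
|(\mathcal B_Ng)^{(q)}(t)|\le\|g^{(q)}\|_\infty\,(|y|+|1-y|)^N .
$$
For $y_0>0$, we have $|y_0+\zeta|\le y_0+\operatorname{Re}\zeta+|\zeta|^2/(2y_0)$. A real $t\in[0,M^4]$ corresponds to $y_0\in[1/2,3/4]$. For such $y_0$ the linear terms cancel, and
$$
|y_0+\zeta|+|1-y_0-\zeta|\le1+3|\zeta|^2 .
$$

Each summand of $f$ is a polynomial in the statistics $a$, $v$, $v^\dagger$ of blocks $k$ and $l$. Take $x\in[-M,M]^m$ and $\xi\in\mathbb C^m$. Let $\zeta_{kl}$ be the change in these statistics from $x$ to $x+\xi$. By the product and chain rules, the summand and its derivatives of order at most $p+1$ in these statistics are bounded at $x+\xi$ by $C(1+C\|\zeta_{kl}\|^2)^{CN}$.

**Gradients.** For $T\subseteq\{1,\dots,p\}$, let $f_T$ be the mixed derivative of $f$ along the columns of $G$ indexed by $T$. Let $n_k$ be $L^{-1/2}$ times the norm of $\xi$ on block $k$, and put
$$
A_{kl}:=(1+C\|\zeta_{kl}\|^2)^{CN}(1+n_k+n_l)^{p+1}.
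$$
In the norm $L^{-1/2}\|\cdot\|$ on a block, $a_k$ is a bounded linear form, $v_k$ and $v_k^\dagger$ are bounded quadratic forms, and the columns of $G$ are bounded. The gradient of $f_T$ in block $k$ therefore has norm at most $CB^{-2}L^{-1/2}\sum_lA_{kl}$. By Cauchy–Schwarz,
$$
\|\nabla f_T(x+\xi)\|^2\le\frac Cm\cdot\frac1{B^2}\sum_{k,l}A_{kl}^2 . \tag{4}
$$
At real arguments, the block statistics and their derivatives along $G$ have partial derivatives of order $1/L$. Hence
$$
|\partial f_T/\partial x_j|\le C/m\quad\text{on }[-M,M]^m. \tag{5}
$$

**Moments.** Let $\xi=\varepsilon+\mathrm iV^{1/2}\varepsilon^*$. The part of $\zeta_{kl}$ that is linear in $\xi$ is Gaussian with variance at most $C\omega$. On a part of size $\ell\ge L/3$, the quadratic term can be diagonalized as $\ell^{-1}\sum_{s\le\ell}\nu_s(g_s+\mathrm ig_s')^2$. Here $0\le\nu_s\le\tau^2$, and the $g_s,g_s'$ are independent standard normals. The summands are centered and subexponential. Bernstein's inequality and $\tau^2\le K$ give
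$$
(E\|\zeta_{kl}\|^q)^{1/q}\le C(\sqrt{\omega q}+\omega q),\qquad q\ge2. \tag{6}
$$
For an integer $J$, the binomial theorem and $\binom Jq\le(eJ/q)^q$ then yield
$$
E(1+C\|\zeta_{kl}\|^2)^J\le\sum_{q=0}^J\big[C\omega J(1+\omega J)\big]^q .
$$
Take $J$ to be a constant multiple of $N$. The sum is at most $2$ when $\omega N$ is small, and it is always at most $(2+\omega N)^{CN}$. The $n_k$ have bounded moments of every fixed order. By Cauchy–Schwarz, $c_1$ and $C_1$ can be chosen so that $EA_{kl}^4\le C\mathcal V_N^4$.

**Combining.** Fix $\delta\in\mathcal D$. Given $b$, the statistic $\widetilde{f_T}(b+G\delta+\varepsilon)$ has mean $f_T(b+G\delta)$. By the Gaussian Poincaré inequality, Jensen's inequality and (4), its variance is at most $C\tau^2\mathcal V_N^2/m$.

By (5), transposing two entries of $\gamma$ changes $f_T(b+G\delta)$ by at most $C/m$. The martingale that reveals the permutation one entry at a time thus has increments bounded by $C/m$. The conditional variance of $f_T(b+G\delta)$ is therefore at most $C/m$.

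Finally, a smooth function $R$ on $\mathcal D$ obeys $\sup|R|\le C\sum_T\int_{\mathcal D}|\partial_TR|$. This follows by applying the fundamental theorem of calculus in each coordinate. Apply it to $R(\delta)=\widetilde f(b+G\delta+\varepsilon)-E_*f(b+G\delta)$ and take expectations. $\square$

### Proof of Lemma 4

Write $\delta=\theta-\theta_0=\|\delta\|u$, with $u$ a unit vector.

**The case $L\ge4$.** The variance on a part of size $\ell\ge2$ equals $(2\ell^2)^{-1}\sum_{i\ne j}(\gamma_i-\gamma_j)^2$. Also $E_*(\gamma_1-\gamma_2)^2\ge2\eta^2$. Drawing eight entries with or without replacement differs by $O(1/m)$ in total variation. The product of the four variances of $\gamma$ in blocks $k\ne l$ therefore has mean at least
$$
4^{-4}(2\eta^2)^4-C/m\ge\eta^8/32 .
$$
Each variance is at most one, so the product is at least $\eta^8/64$ with probability at least $\eta^8/64$. On that event, $v_k(b)v_l(b)$ and $v_k^\dagger(b)v_l^\dagger(b)$ are both at least $2t_0$. By (3) and Lemma 1, $\pi_{kl}\ge c$.

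At $\delta=0$, Lemmas 1 and 2 and the identity $Q_wD1_m=0$ give $\bar S(\theta_0)\le Ce^{-cN}$.

For general $\delta$, let $w:=\|Q_wGu\|/\sqrt m$. The decomposition $QD^{-1}Gu=QD^{-1}\bar Gu+D^{-1}Q_wGu$ is orthogonal. Hence
$$
\frac1{B^2}\sum_{k,l}(\Delta_{kl}'u)^2=\frac2m\|QD^{-1}\bar Gu\|^2\ge2(\kappa-\Gamma^2w^2).
$$
By (5), replacing $G\delta$ with $\bar G\delta$ changes $F$ by at most $Cw\|\delta\|$. Lemmas 1 and 2 now give
$$
u'E_*F(b+G\delta)\ge\big[c(\kappa-\Gamma^2w^2)-Cw\big]\|\delta\|-Ce^{-cN}.
$$
This proves the claim when $w$ is below a small constant. Otherwise the claim follows from the within-block term of $\bar S$, which is at least $w^2\|\delta\|$.

**The case $L=1$: the weights.** Let $[\underline s_k,\overline s_k]$ be the range of $G_k'u/d$ over $d\in[1/\Gamma,1]$. For any real $t$, choose each $d_k$ to bring $G_k'u/d_k$ as close to $t$ as possible. Assumption 2.iii then gives
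$$
\frac1m\sum_k\big[(\underline s_k-t)_+^2+(t-\overline s_k)_+^2\big]\ge\kappa .
$$
By continuity, some $t\in[-K\Gamma,K\Gamma]$ equates the averages of $(\underline s_k-t)_+$ and $(t-\overline s_k)_+$. Each term is at most $2K\Gamma$, so both averages are at least $\kappa/(8K\Gamma)$. Since $W_{kl}(u)^2\ge(\underline s_k-t)_+(t-\overline s_l)_+$,
$$
\frac1{m^2}\sum_{k,l}W_{kl}(u)^2\ge\Big(\frac\kappa{8K\Gamma}\Big)^2. \tag{7}
$$

**The case $L=1$: the true value.** For $k\ne l$, the event $\{\gamma_k\ge\eta,\ \gamma_l\le-\eta\}$ has conditional probability at least $\eta^2$. On it, $|h_{kl}(b)|\ge c$ by (3). By (7) and Lemma 2, $E_*F_u^+(b)$ is bounded below by a positive constant for every $u$. Take $\beta$ to be that constant. The second term of $\bar S(\theta_0)$ is then zero. The first is at most $Ce^{-cN}$ by Lemmas 1 and 2.

**The case $L=1$: other values.** Evaluate all functions at $b+G\delta$. Whenever $W_{kl}(u)>0$, we have $\Delta_{kl}'\delta\ge W_{kl}(u)\|\delta\|$. Also $H_{kl}^2\le C|h_{kl}|+Ce^{-cN}$. Lemmas 1 and 2 therefore give
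$$
E_*F_u\ge c\|\delta\|\,E_*F_u^+-Ce^{-cN}.
$$
Let $\epsilon$ be the mesh of $\mathcal U$, and take $u^\circ\in\mathcal U$ within $\epsilon$ of $u$. The weights are Lipschitz in $u$. Since $H_{kl}$ has bounded gradient on $[-M,M]^m$, we also have $|E_*H_{kl}|\le C\|\delta\|+Ce^{-cN}$. Hence
$$
E_*F_{u^\circ}\ge\big(c\,E_*F_{u^\circ}^+-C\epsilon\big)\|\delta\|-Ce^{-cN}.
$$
If $E_*F_{u^\circ}^+\ge\beta/2$, the claim follows once $\epsilon$ is a small enough constant. If not, then $\bar S(\theta)\ge\beta/2\ge c\|\delta\|$, because $\mathcal D$ is bounded. $\square$

### Proof of Proposition 1

Let $Y:=\sup|S-\bar S|+Ce^{-c_0N}$, so that $EY\le C_0\rho_N$ by Lemma 3. Lemma 4 gives $S(\theta_0)\le Y$ and $c\|\theta-\theta_0\|\le S(\theta)+Y$ for all $\theta\in\Theta$. Since $S(\hat\theta)\le S(\theta_0)$, it follows that $c\|\hat\theta-\theta_0\|\le2Y$. Markov's inequality gives the coverage claim. Every point of the confidence set lies within $(C_0\rho_N/\alpha+Y)/c$ of $\theta_0$. $\square$

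### Proof of Theorem 1

**Upper bounds.** For (i), take $N=\lceil(\log m)/(2c_0)\rceil$. If $\lambda_0$ is small enough, then $\omega N\le c_1$ and $\rho_N\le2m^{-1/2}$.

For (ii), take $N=\lfloor(\log m)/(4C_1\log(2+\lambda))\rfloor$. This tends to infinity because $\lambda\le K\log m$. Since $\omega N\le\lambda$, we have $\mathcal V_N\le m^{1/4}$. Hence $\rho_N\le Cm^{-c/\log(2+\lambda)}$. Proposition 1 completes both parts.

**Reduction for the lower bounds.** I compare $\theta_0=-\delta e_1$ with $\theta_0=0$, for a scalar $\delta>0$. In the first case, coordinate $j$ of the data $r(0)$ is shifted by $G_{j1}\delta$, which is at most $K\delta$ in absolute value. The entries of $\gamma$ will be i.i.d. The scales may be drawn from a prior, since worst-case risk is at least average risk.

In each construction, Assumption 1.iii fails with probability tending to zero. Conditioning on that assumption preserves exchangeability and changes the laws by $o(1)$ in total variation. It therefore suffices to bring the two unconditioned laws of the data within total variation $1/5$. Every estimator then has risk at least $c\delta$ under one of them. Every confidence set with coverage $3/4$ contains both parameter values with probability at least $1/4$. For product laws, it is enough that the squared Hellinger distances of the factors sum to at most $1/25$.

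**Lower bound in (i).** Fix any $D$ in the model. Give $\gamma_j$ the density $\cos^2(\pi x/2)$ on $[-1,1]$. Its variance exceeds $1/16$, and it puts mass above $1/4$ on each of $[1/4,1]$ and $[-1,-1/4]$. Its square root has a square-integrable derivative, so the squared Hellinger distances sum to at most $Cm\delta^2$. Adding noise cannot increase total variation. Take $\delta=c/\sqrt m$.

**Perturbing moments.** Let $\Pi$ be uniform on $[1/\Gamma,1]$, with moments $m_q$. There is a constant $A>1$ with the following property. If $|e_q|\le A^{-J}$ for $1\le q\le J$, then some law on $[1/\Gamma,1]$ has moments $m_q+e_q$ for $1\le q\le J$.

To see this, let $\ell_i$ be the orthonormal Legendre polynomials of $\Pi$. Their recurrence shows that the absolute coefficients of $\ell_i$ sum to at most $A_0^i$, for a constant $A_0\ge1$. Define a linear functional by $\mathcal L(1)=0$ and $\mathcal L(d^q)=e_q$. The function $1+\sum_{i=1}^J\mathcal L(\ell_i)\ell_i$ integrates to one and has the required moments under $\Pi$. It is nonnegative if $JA_0^{2J}A^{-J}\le1$, which holds for $A=2A_0^2$.

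**A series bound.** Put $\sigma^2:=\tau^2/K$. Since $V-\sigma^2I_m$ is positive semidefinite, it suffices to treat $V=\sigma^2I_m$. The normal density $\phi_\sigma$ on $\mathbb R^L$ satisfies
$$
\|\partial_{w_1}\cdots\partial_{w_q}\phi_\sigma\|_1\le\sigma^{-q}\sqrt{q!}\,\prod_i\|w_i\|, \tag{8}
$$
by Cauchy–Schwarz and the formula for the second moment of a Hermite polynomial.

Take $N:=\lceil8\log m/\log\lambda\rceil$. Because $L/\sigma^2=K(\log m)/\lambda$, a large enough $\lambda_1\ge16$ ensures $16eL/(\sigma^2N)\le\lambda^{-1/2}$. Using $q+1\le2^q$ and $q!\ge(q/e)^q$,
$$
\Sigma:=\sum_{q>N}(q+1)\frac{(4L/\sigma^2)^{q/2}}{\sqrt{q!}}\le\sum_{q>N}\lambda^{-q/4}\le m^{-2}.
$$

In both parts of (iii), scales are drawn independently across blocks. Under the first hypothesis they have law $\Pi$. Under the second, a block whose shift is $s$ receives a law $\Pi_s$, constructed next.

**Part (iii), $L=1$.** Let $\gamma_j$ equal $1$ with probability $2/3$ and $-1$ otherwise. Then $E\gamma_j^q\ge1/3$ for every $q$. With $d\sim\Pi$, set
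$$
e_q:=\frac{E(d\gamma_j+s)^q-E(d\gamma_j)^q}{E\gamma_j^q}.
$$
For $|s|\le1$, we have $|e_q|\le3\cdot2^q|s|$. If $\delta=(2A)^{-N}/(3K)$, a law $\Pi_s$ with moments $m_q+e_q$ for $q\le N$ therefore exists.

The variable $d\gamma_j+s$ under $\Pi$ and the variable $d\gamma_j$ under $\Pi_s$ lie in $[-2,2]$ and share their first $N$ moments. Expanding $\phi_\sigma$ in a Taylor series and using (8), their convolutions with the noise are within $2\Sigma$ in $L^1$. The squared Hellinger distances thus sum to at most $2/m$. Finally, $\delta\ge cm^{-C/\log\lambda}$.

**Part (iii), $L\ge4$.** Let $\gamma_j=\mu_0+\varsigma_j/2$, where the $\varsigma_j$ are independent fair signs. Set $\mu_0:=c_2m^{-1/4}\sigma/\sqrt L$ for a small $c_2$, and $\delta:=\mu_0A^{-N-1}/K$. Since $G=\bar G$, each block has a single shift $s$, and $|s|\le\mu_0A^{-N-1}$. Choose $\Pi_s$ so that, for every even $q\le N$, its moments $m_q'$ satisfy
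$$
m_q'=m_q,\qquad m_{q+1}'=m_{q+1}+(s/\mu_0)m_q. \tag{9}
$$

Let $p_d$ be the density of $d\varsigma/2$ plus noise on $\mathbb R^L$, and let $\partial$ be the derivative along $1_L$. The two densities of a block are
$$
f=\int p_d\big(\cdot-(\mu_0d+s)1_L\big)\,d\Pi,\qquad g=\int p_d\big(\cdot-\mu_0d1_L\big)\,d\Pi_s .
$$
Their linearizations in the shift are
$$
f^\circ=\int\big[p_d-(\mu_0d+s)\partial p_d\big]\,d\Pi,\qquad g^\circ=\int\big[p_d-\mu_0d\,\partial p_d\big]\,d\Pi_s .
$$
The Taylor series of $p_d$ in $d$ has only even powers. By (9), all terms of order $q\le N$ cancel in $f^\circ-g^\circ$. By (8) and $\mu_0\sqrt L/\sigma\le1$, the remaining terms give $\|f^\circ-g^\circ\|_1\le3\Sigma$.

For the standard normal density $\phi$ and $|t|\le1$, direct calculation gives
$$
\int\frac{[\phi(y-t)-\phi(y)+t\phi'(y)]^2}{\phi(y-t)}\,dy=e^{t^2}(1-t^2+t^4)-1\le Ct^4 .
$$
Apply this along $1_L$, conditionally on $(d,\varsigma)$, with $|t|\le2\mu_0\sqrt L/\sigma$. Joint convexity of $(x,y)\mapsto x^2/y$ shows that $\int(f-f^\circ)^2/f$ and $\int(g-g^\circ)^2/g$ are both at most $Cc_2^4/m$.

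Write $f-g=(f^\circ-g^\circ)+(f-f^\circ)-(g-g^\circ)$. Multiply by $(f-g)/(f+g)$, which is at most one in absolute value, and apply $xy\le(x^2+y^2)/2$ to the remainder terms. This yields
$$
\int\frac{(f-g)^2}{f+g}\le2\|f^\circ-g^\circ\|_1+2\int\frac{(f-f^\circ)^2}f+2\int\frac{(g-g^\circ)^2}g\le\frac6{m^2}+\frac{Cc_2^4}m .
$$
The left side bounds the squared Hellinger distance. Its sum over the $B\le m$ blocks is below $1/25$ when $c_2$ is small and $m$ is large.

It remains to bound $\delta$. We have $\sigma/\sqrt L=\sqrt{\lambda/(K\log m)}$. Since $\lambda\le K\log m$, also $(\log m)^{-1/2}\ge m^{-1/\log\lambda}$ for large $m$. Hence $\delta\ge cm^{-1/4-C/\log\lambda}$. Enlarging $\lambda_1$ so that $C/\log\lambda_1\le1/12$ gives the last claim of (iii). $\square$

### Proof of Corollary 1

Use the constants that correspond to $(\kappa/2,\eta/2)$, and set $L=\max\{4,\lceil K(\log m)/\lambda_0\rceil\}$. Form blocks of consecutive moments and discard the fewer than $L$ that are left over. Let $\bar D$ replace each scale by the first scale in its block. Then
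$$
\sum_j|D_{jj}-\bar D_{jj}|\le L\sqrt m/\log m\le C\sqrt m .
$$
For large $m$, the retained moments satisfy Assumptions 1.iii and 2.iii at $\bar D$ with the halved constants.

By (5) and the linearity of the within-block moment, replacing $\bar D$ with $D$ changes $\bar S$ by at most $C/\sqrt m$. Lemma 4 therefore holds up to that error. Lemma 3 holds unchanged. The proofs of Proposition 1 and Theorem 1(i) now apply. $\square$

### Proof of Corollary 2

Choose constants $\epsilon_m=o(1/\log m)$ that bound the sum in the hypothesis with probability tending to one, and work on that event. The arguments $\hat r+\mathrm i\hat V^{1/2}\varepsilon^*$ and $r+\mathrm iV^{1/2}\varepsilon^*$ differ in norm by at most $\epsilon_mY$, where
$$
Y:=1+\|(\hat V^{1/2}-V^{1/2})\varepsilon^*\|/\epsilon_m .
$$
Conditional on the data, $(EY^q)^{1/q}\le C\sqrt q$.

Along the segment between the two arguments, $\|\zeta_{kl}\|$ increases by at most $C\epsilon_mY(1+n_k+n_l+\epsilon_mY)$. The unperturbed $\zeta_{kl}$ is affine in $\delta$, so its norm is largest at one of the $2^p$ vertices of $\mathcal D$. Thus (6) holds for the supremum over $\delta$ and the segment, with $\omega+\epsilon_m$ in place of $\omega$.

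Since $\epsilon_mN\to0$, the corresponding supremum of $A_{kl}$ has fourth moment at most $C\mathcal V_N^4$. Here $c_1$ is taken small enough, and $C_1$ large enough, to cover the constant in this version of (6). By (4) and Cauchy–Schwarz, changing the argument moves each polynomial statistic by $O_p(\epsilon_m\mathcal V_N/\sqrt m)$, uniformly in $\theta$.

Each summand is Lipschitz in $(\bar G_k,\bar G_l)$ with constant $CA_{kl}$. The root mean square error of the block averages of $\hat G$ is at most $\epsilon_m/\sqrt m$. Replacing $G$ by $\hat G$ therefore has an effect of the same order. The within-block moment changes by $O_p(\epsilon_m/\sqrt m)$.

Hence $S$ changes by $o_p(\rho_N)$ uniformly in $\theta$, and the proof of Proposition 1 gives both claims. $\square$
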